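# The Critical Temperature of Risk-Sensitive Distributional Soft Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy regularization makes risk-neutral distributional control converge at every temperature. We determine what it does for the risk-sensitive update of Distributional Soft Actor-Critic. For a class of risk measures containing CVaR, Wang, CPW and mean-semideviation, we prove that uniqueness, convergence, efficient computation and efficient learning are all lost at one critical temperature. Above it, the update converges geometrically to a unique policy in every finite MDP, and this policy can be computed and learned with polynomial resources. Below it, the update can cycle, finding an approximate fixed point is PPAD-hard, and learning can take exponentially many samples even when the fixed point is unique. The critical temperature is zero only for the expectation. For effective horizon $H$, it is $\Theta(H)$ for Wang and CPW(0.71), and $\Theta(H^{3/2})$ for CVaR.

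## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return [1], so an agent can rank its actions by a risk measure of that law [5]. Maximum entropy RL replaces greedy action selection with a softmax at temperature $\alpha$ [7]. Ma et al. [13] combine the two in Distributional Soft Actor-Critic (DSAC). Its risk-sensitive version, RDSAC, scores each action by the risk measure of its return plus its expected future entropy.

In the risk-neutral case the combination is well understood. Greedy distributional iterates need not converge [1], but soft iterates converge for every $\alpha>0$ [13, 10]. Ma et al. call this the *smoothing effect* of entropy. The proofs use the fact that the means satisfy a closed, contracting Bellman equation.

That fact is unavailable for other risk measures. Statewise maximization of CVaR need not optimize either static or dynamic CVaR [12], and dynamic programming on return laws is optimal for very few functionals [14]; see also [2, Chapter 7]. A fixed point of such an update is an equilibrium among the agent's successive selves, in the sense of Strotz [16]. For entropy-regularized problems with other sources of time inconsistency, policy iteration is known to converge on finite horizons [9] and under strong discounting, and it can cycle under weak discounting [4]. Spectral thresholds have also been studied for logit fixed points [18]. None of these results covers RDSAC. We therefore ask: *how much entropy does risk-sensitive distributional control need, and could a better algorithm manage with less?*

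### 1.1 Our Contributions

First, we identify a critical temperature $\alpha_c$ that depends only on the risk measure and the discount factor. For every $\alpha>\alpha_c$, the exact RDSAC update converges geometrically in every finite MDP and is stable under critic errors.

Second, we show that the same temperature limits all algorithms. For every $\alpha<\alpha_c$, finding a fixed point to constant accuracy is PPAD-hard, and learning one takes exponentially many samples. This parallels the theorems of Weitz [19] and Sly [15] for the hard-core model. Here, however, the extremal instances are unknown. We show instead that *any* family of instances with unbounded sensitivity can be turned into logic gates at the same temperature.

Third, we find the order of $\alpha_c$ in the horizon for the three distortions used in [13]. Smooth distortions need a temperature of order $H$. The kink in the CVaR distortion costs an additional factor $\sqrt H$.

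## 2 Background

Fix a rational $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. An MDP has finitely many states and a finite action set $\mathcal A(s)$ at each state. Each state-action pair has a finitely supported joint law of the reward $r\in[0,1]$ and the next state. Let $\mathscr P$ be the set of laws on $[0,H]$, with the Wasserstein metric $W_1$, and let $\mathcal X=\mathscr P\times\mathbb R$.

### 2.1 Risk-Sensitive Soft Policy Learning

A *critic* assigns a value $x(s,a)=(\eta(s,a),e(s,a))\in\mathcal X$ to each pair. Here $\eta$ estimates the law of the discounted reward, and $e$ estimates $\alpha$ times the expected discounted entropy. For a risk measure $\rho$, the actor objective of RDSAC [13, Section 4.1] is minimized by

$$\pi_x(a\mid s)\propto\exp(u_x(s,a)/\alpha),\qquad u_x=\rho(\eta)+e .$$

We call $u_x$ the *score*. An exact actor step followed by an exact critic step gives the operator

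$$(\mathcal Tx)(s,a)=\Big(\mathrm{Law}(r+\gamma Z'),\ \gamma\,\mathbb E\big[e(s',a')-\alpha\log\pi_x(a'\mid s')\big]\Big),$$

where $a'\sim\pi_x(\cdot\mid s')$ and $Z'\sim\eta(s',a')$.

Let $x^\pi$ and $u^\pi$ be the true critic and score of a stationary policy $\pi$. We call $\pi$ an *equilibrium* if $\pi=\pi_{x^\pi}$. Equilibria correspond to fixed points of $\mathcal T$, and for continuous $\rho$ one exists by Brouwer's theorem. The distance between two policies is $\max_s\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1$. An *$\varepsilon$-equilibrium* is a policy $\pi$ within distance $\varepsilon$ of $\pi_{x^\pi}$.

### 2.2 Risk Measures

Let $\nu=\frac13(\delta_0+\delta_H+\mathrm{Unif}[0,H])$. Write $\mathscr P_\epsilon=\{\eta\in\mathscr P:\eta\ge\epsilon\nu\}$ and $\mathscr P_+=\bigcup_{\epsilon>0}\mathscr P_\epsilon$. A law-invariant $\rho$ is *admissible* if the following hold for some constant $L$.

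- **(R1)** $\rho(c+\lambda X)=c+\lambda\rho(X)$ for $\lambda\ge0$, and $|\rho(X)-\rho(X')|\le L\|X-X'\|_\infty$. Also, $\rho$ is Hölder continuous on $(\mathscr P,W_1)$.
- **(R2)** Each $\eta\in\mathscr P_+$ has a continuous *influence function* $f_\eta$ with $\int f_\eta\,d\eta=0$, and on $\mathscr P_+$
$$\rho(\eta')-\rho(\eta)=\int_0^1\!\!\int f_{\eta+s(\eta'-\eta)}\,d(\eta'-\eta)\,ds .$$
On each $\mathscr P_\epsilon$, the map $\eta\mapsto f_\eta$ is Lipschitz from total variation to the supremum norm.
- **(R3)** $\mathbb E|f_\eta(X)-f_{\eta'}(X')|\le L\|X-X'\|_\infty$ whenever $X\sim\eta\in\mathscr P_+$ and $X'\sim\eta'\in\mathscr P_+$.

By homogeneity, admissibility and $L$ do not depend on $H$.

A distortion $g$ defines $\rho(\eta)=\int_0^1F_\eta^{-1}\,dg=\int_0^H(1-g(F_\eta(z)))\,dz$. The measures used in [13] are:

- CVaR, with $g(\tau)=\min(\tau/\beta,1)$ and $0<\beta<1$;
- Wang, with $g(\tau)=\Phi(\Phi^{-1}(\tau)+\beta)$;
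- CPW, with $g(\tau)=\tau^\beta/(\tau^\beta+(1-\tau)^\beta)^{1/\beta}$;
- mean-semideviation, $\rho(X)=\mathbb EX-\beta\|(\mathbb EX-X)_+\|_2$.

**Lemma 1.** *These four risk measures are admissible.*

## 3 The Critical Temperature

We first measure how far a perturbation of the scores can travel, and use this to define $\alpha_c$. We then describe the two phases. The proofs are in Appendix A.

### 3.1 Linear Response

Unrolling $\mathcal T$ gives a finite tree whose nodes compute values in $\mathcal X$ from those of their children. We allow four kinds of node.

- A *leaf* holds a constant or an input.
- A *chance node* takes a fixed convex combination of its children.
- A *step* of length $n\ge1$ maps $(\mathrm{Law}(Z),e)$ to $(\mathrm{Law}(R+\gamma^nZ),\gamma^ne)$. The reward $R$ is independent of $Z$ and has a fixed law on $[0,(1-\gamma^n)H]$.
- A *decision* has children $(\eta_a,e_a)$, called *actions*, with fixed *bonuses* $b_a\in\mathbb R$. It forms the scores $u_a=\rho(\eta_a)+e_a+b_a$ and the policy $\pi_a\propto\exp(u_a/\alpha)$, and returns $\sum_a\pi_a(\eta_a,\ e_a+b_a-\alpha\log\pi_a)$.

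A bonus $\alpha\log N$ has the same effect as $N$ copies of the action. The *depth* of a node is the total length of the steps above it. No path may contain two decisions at the same depth.

A tree is *regular* if every action is a chance node giving positive weight to a leaf with law $\nu$. Any constant with law in $\mathscr P_+$ can be written in this way. The *skeleton* of a regular tree records its laws, chance probabilities and policies, and forgets its bonuses and entropy values.

From an action $o$ at depth $i$, follow a random path down the tree. Let $Z\sim\eta(o)$ be its return, and let $o_j$ be the action it takes at depth $j$, if any. For a function $v$ on actions, let $\bar v$ be its policy average at each decision, and put $\xi_j=(v-\bar v)(o_j)$. Set $\xi_j=0$ if there is no $o_j$. Define

$$(Mv)(o)=\mathbb E_o\sum_{j>i}\xi_j\Big(f_{\eta(o)}(Z)-\gamma^{j-i}\rho(\eta(o_j))\Big).\tag{1}$$

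The bracket compares how the agent at $o$ values a later choice with how the agent making that choice values it. The matrix $M$ depends only on the skeleton. We write $M_{ij}$ for its block from depth $j$ to depth $i$, and measure blocks in the $\ell_\infty$ operator norm.

**Lemma 2 (Linear Response).** *Perturb the bonuses and leaves of a regular tree. Let $v$ be the derivative of the scores, and let $d$ be their derivative when all policies are held fixed. Then $v=d+\alpha^{-1}Mv$. Moreover, $\|M_{ij}\|\le4LH\gamma^{j-i}$, and $M=0$ if $\rho=\mathbb E$.*

We call $d$ the *forcing*. Let $G=(I-\alpha^{-1}M)^{-1}$, and define

$$\Gamma_\alpha(k)=\sup_{\text{skeletons},\ i}\|G_{i,i+k}\|,\qquad \alpha_c(\rho,\gamma)=\inf\Big\{\alpha>0:\ \sup_k\Gamma_\alpha(k)<\infty\Big\}.$$

By passing to subtrees, it suffices to take $i=0$.

### 3.2 The Two Phases

Any increase in temperature turns bounded response into exponential decay.

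**Lemma 3 (Decay).** *If $\Gamma_\alpha$ is bounded and $\alpha'>\alpha$, then $\Gamma_{\alpha'}(k)\le C\kappa^k$ for some $C$ and some $\kappa<1$.*

Unbounded response, however slowly it grows, yields a single tree that amplifies a one-dimensional signal. Differences of values are pairs $y=(\sigma,e)$, where $\sigma$ is a signed measure of total mass zero. We give them the norm $\int_0^H|\sigma([0,z])|\,dz+|e|$, complete the space, and write $\mathbf e=(0,1)$.

**Lemma 4 (Amplifier).** *If $\Gamma_\alpha$ is unbounded, there is a one-input tree $F$ at temperature $\alpha$, with a fixed point $x_*=(\eta_*,0)$, such that:*

1. *its root is a step, and its input leaves lie directly below steps;*
2. *$F$ has a Lipschitz derivative on bounded subsets of $\mathcal X$;*
3. *for some $\lambda<-1$, the operators $\lambda^{-n}DF(x_*)^n$ converge in norm to a projection $y\mapsto\ell(y)y_*$ with $\ell(y_*)=1$ and $\ell(\mathbf e)\ne0$.*

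We know almost nothing about $F$ away from $x_*$, but it is enough to build arbitrary gates.

**Lemma 5 (Gates).** *Suppose $\Gamma_\alpha$ is unbounded. There are a set $\mathcal K=\mathscr P\times[-B,B]$ and a continuous affine $\chi:\mathcal X\to\mathbb R$ with $\chi(\mathcal K)\supset[0,1]$ such that the following holds. For every continuous $h:\mathbb R^2\to[0,1]$, some two-input tree $T_h$ satisfies*

$$|\chi(T_h(x_1,x_2))-h(\chi(x_1),\chi(x_2))|<1/20\quad\text{on }\mathcal K^2,\tag{2}$$

$$|e(T_h(x_1,x_2))|\le\max\{B,|e_1|,|e_2|\}-1\quad\text{on }\mathcal X^2.\tag{3}$$

*Every network of these trees, with cycles allowed, is realized by an MDP with rational data.*

**Theorem 1 (Phase Transition).** *Let $\rho$ be admissible. All constants and polynomials below depend only on $\rho$, $\gamma$ and $\alpha$.*

*(a) If $\alpha>\alpha_c$, there are $C$ and $\kappa<1$ such that in every MDP:*

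1. *There is a unique equilibrium $\pi^*$, with critic $x^*$ and score $u^*$. From every critic $x$, the iterates $\mathcal T^kx$ converge geometrically to $x^*$, and*
$$\|u_{\mathcal T^kx}-u^*\|_\infty\le C\kappa^k(1+\|e-e^*\|_\infty).$$
2. *If $\pi\propto\exp(u/\alpha)$, then $\|u-u^*\|_\infty\le C\|u-u^\pi\|_\infty$.*
3. *Suppose $\alpha$ is rational and $\rho$ can be evaluated on finite laws in time polynomial in the input and the inverse accuracy. Then an $\varepsilon$-equilibrium within $\varepsilon$ of $\pi^*$ can be computed in time polynomial in the size of the MDP and $1/\varepsilon$.*
4. *With a generative model, $\pi^*$ can be learned to distance $\varepsilon$, with probability $2/3$, from a number of samples polynomial in the number of state-action pairs and $1/\varepsilon$.*

*(b) If $0<\alpha<\alpha_c$, there is $\varepsilon>0$ such that, even with a bounded number of actions per state:*

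1. *Some MDP has two equilibria and an orbit of $\mathcal T$ whose policies alternate with period two.*
2. *Finding an $\varepsilon$-equilibrium is PPAD-hard.*
3. *For every large $n$ there are two MDPs with $O(n)$ states, each with a unique equilibrium, whose transition laws are within $2^{-n}$ in total variation and whose equilibria are more than $2\varepsilon$ apart. Learning the equilibrium to distance $\varepsilon$ with probability $2/3$ therefore takes at least $2^n/3$ samples.*

## 4 Common Risk Measures

We now locate $\alpha_c$. Call a distortion *smooth* if $g\in C[0,1]\cap C^2(0,1)$ and, for some $\zeta<1/2$,

$$|g'(\tau)|+\tau(1-\tau)|g''(\tau)|\le C\,(\tau(1-\tau))^{-\zeta}.\tag{4}$$

CPW is smooth for $1/2<\beta<1$, with $\zeta=1-\beta$. For Wang, put $z=\Phi^{-1}(\tau)$. Then $g'=\exp(-\beta z-\beta^2/2)$, $g''=-\beta g'/\Phi'(z)$ and $\tau(1-\tau)\le C\Phi'(z)$, so any $\zeta>0$ works.

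**Theorem 2 (Size of the Critical Temperature).** *Let $\rho$ be admissible.*

1. *$\alpha_c\le4LH^2$, and $\alpha_c=0$ if and only if $\rho=\mathbb E$.*
2. *$\alpha_c((1-w)\mathbb E+w\rho,\gamma)=w\,\alpha_c(\rho,\gamma)$ for every $w>0$.*
3. *Let $\gamma\ge1/2$ and $\rho\ne\mathbb E$. With constants depending only on $\rho$, we have $\alpha_c=\Omega(H)$, and*
$$\alpha_c=\Theta(H)\ \text{ for smooth distortions},\qquad\alpha_c=\Theta(H^{3/2})\ \text{ for CVaR}.$$

Part 2 makes the result relevant at any fixed temperature: the transition occurs when the weight on risk reaches $\alpha/\alpha_c(\rho,\gamma)$. Ma et al. recommend softer risk measures such as Wang over CVaR on the basis of experiments. Part 3 gives a separate, worst-case reason for that preference.

### 4.1 A Voting Chain

The following example proves the lower bound for CVaR. Let $\bar H$ be the least odd integer that is at least $H$. For $\gamma\ge1/2$ we have $\bar\gamma:=\gamma^{\bar H}\in[1/16,1/\mathrm e]$.

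A *block* consists of $\bar H$ successive decisions, or votes, between actions $+$ and $-$ of probability $1/2$ each. Every vote is followed by a unit step with no reward. After the last vote a chance node does the following:

- with probability $p=(1-\beta)/(1+\beta/2)$, it pays $H$ if the majority was $+$ and $H/2$ otherwise;
- with probability $\beta$, it moves to a fresh copy of the next block, or pays $0$ if this is the last block;
- otherwise, it pays $0$.

Let $Y$ be the return from this chance node in a block other than the last. Whatever the votes, $Y$ has adjacent atoms at $q_+=\bar\gamma H/2$ and $q_-=\bar\gamma H<H/2$, and

$$\Pr(Y\le q_+)=1-p-\beta p/2=\beta .$$

The $\beta$-quantile is thus tied between $q_+$ and $q_-$.

To break the tie, let each action at depth $j$ divert with probability $\epsilon^{j+1}$ to a leaf, which pays $0$ after $+$ and $H$ after $-$. For regularity, let it also divert to $\nu$ with probability $\epsilon^{k+2}$, where $k$ is the total depth. For small $\epsilon$, an action $\pm$ with $r$ steps left in its block has $\beta$-quantile $\gamma^rq_\pm$. As $\epsilon\to0$, its influence function along the path becomes $-\gamma^r(q_\pm-Y)_+/\beta$, up to a constant. Limits of the matrices $G$ still obey the bound $\Gamma_\alpha$, so we may compute in this limit.

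The two actions at any vote have equal CVaR, so the second term of (1) drops out. The remaining votes of the same block contribute nothing, since they do not affect $\min(Y,q_-)$. The two influence functions differ by

$$\frac{\gamma^r\bar\gamma H}{2\beta}\,\mathbf 1\{Y\le q_+\}.$$

Once the path enters the next block, $Y>q_+$ holds exactly when that block pays $H$. Each vote there is pivotal with probability $\iota=\binom{\bar H-1}{(\bar H-1)/2}2^{1-\bar H}\ge(2\bar H)^{-1/2}$.

Take the forcing to be $1$ on the first $+$ action of every copy of the last block, and $0$ elsewhere. Let $S$ be the sum of $v(+)-v(-)$ over the $\bar H$ successive votes of a block. By (1), the vote with $r$ steps left has

$$v(+)-v(-)=-\frac{\gamma^r\bar\gamma Hp\,\iota}{8\alpha}\,S_{\rm next}.$$

Summing over $r$ gives $|S|\ge c\,\alpha^{-1}H^{3/2}|S_{\rm next}|$, with $c>0$ depending only on $\beta$. So $\Gamma_\alpha$ is unbounded for all $\alpha<cH^{3/2}$.

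## 5 Conclusions, Discussion and Future Works

The smoothing effect of entropy extends to risk-sensitive control down to one temperature. Below it, the difficulty lies in the fixed points themselves, so a different update rule cannot remove it in general.

The results concern the exact tabular operator in the worst case. A particular environment may behave well far below $\alpha_c$, and our hard instances may be very large when $\alpha$ is close to $\alpha_c$. We have not found $\alpha_c$ in closed form or treated $\alpha=\alpha_c$. For mean-semideviation we know only that its order lies between $H$ and $H^2$.

## References

1. M. G. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
2. M. G. Bellemare, W. Dabney, M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.
3. M. A. Berger, Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.* 166, 1992.
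4. F. Cao, Z. Wang. Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration. arXiv:2608.20811, 2026.
5. W. Dabney, G. Ostrovski, D. Silver, R. Munos. Implicit quantile networks for distributional reinforcement learning. *ICML*, 2018.
6. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.
7. T. Haarnoja, A. Zhou, P. Abbeel, S. Levine. Soft actor-critic. *ICML*, 2018.
8. K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.
9. Y.-J. Huang, X. Yu, K. Zhang. Policy iteration achieves regularized equilibrium under time inconsistency. arXiv:2603.06145, 2026.
10. Y. Jhaveri, H. Wiltzer, P. Shafto, M. G. Bellemare, D. Meger. Convergence theorems for entropy-regularized and distributional reinforcement learning. *NeurIPS*, 2025.
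11. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
12. S. H. Lim, I. Malik. Distributional reinforcement learning for risk-sensitive policies. *NeurIPS*, 2022.
13. X. Ma, J. Chen, L. Xia, J. Yang, Q. Zhao, Z. Zhou. DSAC: Distributional Soft Actor-Critic for risk-sensitive reinforcement learning. *JAIR* 83, 2025. arXiv:2004.14547.
14. A. Marthe, A. Garivier, C. Vernade. Beyond average return in Markov decision processes. *NeurIPS*, 2023.
15. A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
16. R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.* 23, 1955.
17. R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Process. Appl.* 118, 2008.
18. T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.
19. D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

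## A Proofs

Write $t=1/\alpha$. We use four elementary properties.

**(P1) Tuning.** Any choice of full-support policies on a regular tree arises at any temperature. Give every leaf entropy value $0$, and set
$$b_a=\alpha\log\pi_a-\rho(\eta_a)+\sum_{a'}\pi_{a'}\rho(\eta_{a'}).$$
By induction, every decision then has the prescribed policy and every node has $e=0$.

**(P2) Resampling.** Start a path at an action $o$ of depth $i$. Let $\xi$ be a bounded function of the path with conditional mean zero given the path up to a stopping node of depth at least $j$. Assume $\xi=0$ if no such node is reached. Then
$$|\mathbb E_o[\xi f_{\eta(o)}(Z)]|\le LH\gamma^{j-i}\|\xi\|_\infty .$$
Indeed, resampling the path below that node gives $Z'\sim\eta(o)$ with $|Z-Z'|\le\gamma^{j-i}H$ and $\mathbb E[\xi f_{\eta(o)}(Z')]=0$. Now apply (R3).

**(P3) Freezing.** To *freeze* a decision is to replace it by a chance node with the same probabilities. This deletes its rows and columns from $M$ and leaves the other entries unchanged. For $i<k$,
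$$G_{ik}=\sum_{i=j_0<\dots<j_r=k}t^rM_{j_0j_1}\cdots M_{j_{r-1}j_r}.\tag{5}$$
Freezing an intermediate depth removes exactly the terms that pass through it.

**(P4) Continuity.** Change the policies, and the transition laws in total variation, by at most $\delta\le1$. By coupling, return laws change by $O(\delta)$ in $W_1$, and entropy values change by $O(\sqrt\delta\,(1+\log\max_s|\mathcal A(s)|))$.

### A.1 Lemma 1

Each of the three distortions is Hölder and absolutely continuous. Taking $g'$ right-continuous, the measure $\omega=-dg'$ satisfies $\int\min(\tau,1-\tau)\,|\omega|(d\tau)<\infty$. Differentiating $\rho$ along segments gives $f_\eta'=g'(F_\eta)$. So, with $q_\tau=F_\eta^{-1}(\tau)$ and up to the centering constant,

$$f_\eta(z)=g'(\tfrac12)z-\int_{(0,1/2]}(q_\tau-z)_+\,\omega(d\tau)-\int_{(1/2,1)}(z-q_\tau)_+\,\omega(d\tau).$$

On $\mathscr P_\epsilon$, the integrands vanish for $\tau\notin[\epsilon/3,1-\epsilon/3]$, and each $q_\tau$ is $3H/\epsilon$-Lipschitz in total variation. This proves (R2).

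Suppose $\|X-X'\|_\infty\le w$. Then $|q_\tau-q'_\tau|\le w$. The difference $(q_\tau-X)_+-(q'_\tau-X')_+$ is at most $2w$ in size and is nonzero with probability at most $2\tau$. The upper tail is symmetric, so (R3) follows. Property (R1) follows from $\int|g'|<\infty$ and the Hölder continuity of $g$.

For mean-semideviation, let $m=\mathbb EX$, $Y=(m-X)_+$ and $U=Y/\|Y\|_2$. Then

$$f_\eta(X)=(X-m)(1-\beta\,\mathbb EU)-\tfrac\beta2\,(YU-\|Y\|_2).$$

The norm $\|Y\|_2$ is bounded below on $\mathscr P_\epsilon$, which gives (R2). The bound $\|Y-Y'\|_2\le2\|X-X'\|_2$ gives (R1). It also gives $\|U-U'\|_2\le4w/\|Y\|_2$. Since $\mathbb E|X-m|\le2\|Y\|_2$, Cauchy–Schwarz yields (R3). ∎

### A.2 Lemma 2

The derivative of $\log\pi(o_j)$ is $t\xi_j$. By (R2), the change of policies contributes $t\,\mathbb E_o[f_{\eta(o)}(Z)\sum_{j>i}\xi_j]$ to the derivative of $\rho(\eta(o))$. Since $\xi_j$ is centered at each decision, its contribution to the derivative of $e(o)$ is

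$$t\sum_{j>i}\gamma^{j-i}\,\mathbb E_o\big[\xi_j\,(e+b-\alpha\log\pi)(o_j)\big].$$

The quantity $e+b-\alpha\log\pi+\rho(\eta)$ is the same for all actions of a decision. We may therefore replace $e+b-\alpha\log\pi$ by $-\rho(\eta)$, which gives (1).

The norm bound follows from (P2), $|\xi_j|\le2\|v\|_\infty$ and $|\rho|\le LH$. For the expectation, $\mathbb E_o[\xi_jZ]=\gamma^{j-i}\mathbb E_o[\xi_j\rho(\eta(o_j))]$, so $M=0$. ∎

The same computation shows that the derivative of a tree's output with respect to its input depends only on $t$, the skeleton and the input law.

### A.3 Lemma 3

Fix a skeleton and $k\ge1$, and work at temperature $\alpha$. Put $N_n=\sum_{j=n}^k\gamma^{j-n}\|G_{jk}\|$, where depths without decisions contribute zero. For $i<n\le k$, split each term of (5) where it first reaches a depth of at least $n$:

$$G_{ik}=\sum_{i\le l<n\le j\le k}G_{il}\,tM_{lj}\,G_{jk}.$$

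Since $\Gamma_\alpha$ is bounded, Lemma 2 gives $\|G_{ik}\|\le CN_n$. Hence $N_i\le C_0N_n$ for all $i\le n$, with $C_0$ independent of the skeleton and of $k$.

Choose $r$ with $C_0\gamma^r\le1/2$. If depths $n-r,\dots,n-1$ contain no decisions, then $N_{n-r}=\gamma^rN_n$. Since $N_k\le1$, a skeleton with $R$ disjoint runs of this kind has $\|G_{0k}\|\le C_02^{-R}$.

Now keep each of the depths $1,\dots,k-1$ independently with probability $q=\alpha/\alpha'$, and freeze the others. By (5), the matrix $G_{0k}$ at temperature $\alpha'$ equals $q$ times the expectation of the frozen $G_{0k}$ at temperature $\alpha$. Dividing the depths into runs of length $r$ gives

$$\Gamma_{\alpha'}(k)\le C_0\big(1-\tfrac12(1-q)^r\big)^{\lfloor(k-1)/r\rfloor}.\qquad∎$$

### A.4 Lemma 4

As in the theory of the joint spectral radius [3], we turn a map of large norm into a map with a large eigenvalue by composing it with a suitable connector.

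For $y=(\sigma,e)$, let $m(y)=\int z\,d\sigma$ and $Jy=(m(y),e)\in\mathbb R^2$. For a smooth density $\phi$ with compact support in $(0,H)$, let $S_\phi(m,e)=(-m\phi'\,dz,e)$, so that $JS_\phi=I$.

A *smoothing step* is a step whose reward has such a density. If its length is $n$, it maps $\sigma$ to the measure with density

$$\gamma^n\int\phi'(z-\gamma^nz')\,\sigma([0,z'])\,dz'=\gamma^n\big(-m(y)\phi'(z)+O(\gamma^n)\|y\|\big),\tag{6}$$

uniformly in $z$. As $n\to\infty$, its output law tends to $\phi$ in total variation, uniformly in the input.

In particular, a smoothing step is Lipschitz from $W_1$ to total variation. By (R2), a regular tree whose inputs lie directly below smoothing steps therefore has a Lipschitz derivative on bounded sets. All trees built below have this form.

**Step 1: a tree with large gain.** We claim that there are $c,C>0$ such that, for arbitrarily large $\Lambda$, some one-input skeleton $A$ satisfies

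$$\|DA\|\le C\Lambda,\qquad|m(DA\,\mathbf e)|\ge c\Lambda\tag{7}$$

for every input law, and the sign of $m(DA\,\mathbf e)$ does not depend on that law.

Write $\Gamma=\Gamma_\alpha$ and $\kappa=\limsup_k\Gamma(k)^{1/k}$. By (5) and Lemma 2, $1\le\kappa<\infty$. Choose $1\le\kappa_-\le\kappa<\kappa_+$ with $\gamma\kappa_+<\kappa_-$, and with $\kappa_-<\kappa$ unless $\kappa=1$. The sequence $\Gamma(k)\kappa_-^{-k}$ is unbounded. Let $k\ge1$ be one of its record times, and put $\Lambda=\Gamma(k)$. Then $\Lambda$ can be made arbitrarily large, and

$$\Gamma(j)\le C\kappa_+^j\ \text{ for all }j,\qquad\Gamma(j)\le\kappa_-^{j-k}\Lambda\ \text{ for }j\le k.\tag{8}$$

No constant below depends on $k$.

Choose a skeleton with a decision at the root, a root action $o$, and a function $0\le w\le1$ on the actions at depth $k$, such that $|(G_{0k}w)(o)|\ge\Lambda/4$. This is possible by splitting a nearly extremal function into positive and negative parts. Freeze all decisions deeper than $k$.

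For an action $o'$ at depth $j\le k$, let $d^w(o')=\gamma^{k-j}\mathbb E_{o'}w(o_k)$, with $w(o_k)=0$ if there is no $o_k$. The difference $d^w-d^{\bar w}$ equals $w-\bar w$ at depth $k$ and vanishes elsewhere. Also $G_{0k}\bar w=0$. Replacing $w$ by $\bar w$ if necessary, the vector $v=Gd^w$ therefore has $|v(o)|\ge\Lambda/8$.

Replace the root by a fair decision between $o$ and a constant in $\mathscr P_+$ whose mean is $H/4$ or $3H/4$. The score change $v$ moves the mean return at the root at the rate $\mu=t\,\mathbb E[Z\sum_{j\ge0}\xi_j]$. The two choices of constant give values of $\mu$ that differ by $tH|v(o)|/8$. Fix a choice with $|\mu|\ge tH\Lambda/128$.

We now attach the input. Each action $o'$ at depth $k$ has law $\epsilon\nu+(1-\epsilon)\tilde\eta$ for some $0<\epsilon\le1/2$. Rebuild it as a chance node with these two leaves, and move mass $w(o')/2$ from $\tilde\eta$ to a new branch. This branch is a step of length $n$ with reward $(1-\gamma^n)\tilde Z$, where $\tilde Z\sim\tilde\eta$. Below the step, place the even mixture of $\nu$ and a fixed smoothing step of length one applied to the input. Call the result $A$, and mark its quantities with primes.

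The input perturbation $\mathbf e$ produces the forcing $\frac14\gamma^{n+1}d^w$. For any input law, the old and new paths can be coupled so that their returns from depth $i$ differ by at most $\gamma^{n+k-i}H$. By (R1) and (R3),

$$\|M'_{ij}-M_{ij}\|\le C\gamma^{n+k-i}.$$

By (8), the part of $v$ at depth $j$ satisfies $\|v_j\|\le C\min(\kappa_+^{k-j},\Lambda)$. For $v'=G'd^w$ we have $v'-v=tG'(M'-M)v$, so

$$\|v'-v\|_\infty\le C\gamma^n\Lambda\sum_{i<k}(k-i)\Big(\frac{\gamma\kappa_+}{\kappa_-}\Big)^{k-i}\le C\gamma^n\Lambda .$$

It follows that

$$|\mu'-\mu|\le C\sum_j\gamma^j\|v'_j-v_j\|+C\gamma^{n+k}\sum_{j\le k}\|v_j\|\le C\gamma^n\Lambda .$$

Fix $n$, independently of $k$, so that this is at most $|\mu|/2$. This proves the second bound in (7) and the statement about the sign.

For a general perturbation $y$, the mixture below the new step has law at least $\nu/2$. By (6), its perturbation has density at most $C\|y\|$ with respect to that law. By (P2), the forcing at depth $j$ is at most $C\gamma^{k-j}\|y\|$. By (8), all scores then change by at most $C\Lambda\|y\|$. A score change at depth $j$ moves the root value by at most $C\gamma^j$ times its size. This proves the first bound in (7).

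**Step 2: connectors.** Fix a density $\phi$. Call a real $2\times2$ matrix $R$ *attainable* if, for every $\delta>0$, there are $a>0$ and a one-input skeleton $K$, beginning and ending with smoothing steps, such that

$$\|a^{-1}DK-S_\phi RJ\|\le\delta\quad\text{for every input law}.$$

Since $JS_\phi=I$, the attainable matrices form a closed semigroup. We show that it contains a neighborhood of $I$.

By Lemma 2, $\rho\ne\mathbb E$. Hence $f=f_{\eta_1}$ is not affine for some $\eta_1\in\mathscr P_+$. Otherwise (R2) and continuity would make $\rho$ a function of the mean, and (R1) would force $\rho=\mathbb E$. So there are smooth densities $\phi_1,\phi_2$ for which the numbers $c_i=-\int f\phi_i'$ differ.

In the direction $-\phi_i'$, the pair (mean, $\rho$) has derivative $(1,c_i)$ at $\eta_1$. Let $m_j$ be the mean of $\eta_j$. By the inverse function theorem, the column vectors

$$w=\tfrac t2\,\big(m_1-m_2,\ \rho(\eta_2)-\rho(\eta_1)\big)^{\!\top},\qquad\eta_2\in\mathscr P_+,\tag{9}$$

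cover a neighborhood of $0$.

Write $\eta_1=p\phi_i+(1-p)\nu_i$ with $p>0$ and $\nu_i\in\mathscr P_+$. Build a skeleton from the input upward:

1. apply a smoothing step of length $n$ with density $\phi_i$;
2. mix the result with $\nu_i$, with weights $p$ and $1-p$;
3. make a fair decision between this action and the constant $\eta_2$;
4. apply a smoothing step of length $n$ with density $\phi$.

Let $n\to\infty$. By (6) and (R2), the first action's score changes by $p\gamma^n\big((c_i,1)Jy+o(1)\|y\|\big)$, and its probability changes by $t/4$ times this. Therefore

$$\frac{2}{p\gamma^{2n}}\,DK\ \to\ S_\phi\big(I+w\,(c_i,1)\big)J$$

in norm, uniformly in the input law.

The map $(w,w')\mapsto(I+w\,(c_1,1))(I+w'(c_2,1))$ has an invertible derivative at $0$, because $c_1\ne c_2$. So a neighborhood of $I$ is attainable. Such a neighborhood generates, as a semigroup, the connected group of matrices with positive determinant. By closedness, both maps $(m,e)\mapsto(0,\pm m)$ are attainable. The corresponding operators are $y\mapsto\pm m(y)\,\mathbf e$.

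**Step 3: closing the loop.** Let $K$ approximate one of these two operators to accuracy $\delta$. Choose the sign so that $\ell_0=\pm m\circ DA$ satisfies $\ell_0(\mathbf e)\le-c\Lambda$. Put $F=K\circ A$.

With its policies held fixed, $F$ acts on laws as a $W_1$-contraction, so it has a fixed law $\eta_*$. By (P1), we can choose bonuses so that $F(x_*)=x_*$ for $x_*=(\eta_*,0)$. Then

$$DF(x_*)=a\,\ell_0(\mathbf e)\,(\Pi+\Delta),\qquad\Pi y=\frac{\ell_0(y)}{\ell_0(\mathbf e)}\,\mathbf e,$$

where $\|\Pi\|\le C/c$ and $\|\Delta\|\le\delta C/c$.

The resolvent of $\Pi$ is $z^{-1}(I-\Pi)+(z-1)^{-1}\Pi$. Take $\delta$ small in terms of $C/c$ alone. A Neumann series then places the spectrum of $\Pi+\Delta$ in the discs of radius $1/4$ about $0$ and $1$, and makes the Riesz projection of the second disc close to $\Pi$ [11]. That projection has rank one and does not annihilate $\mathbf e$. Its eigenvalue is real because the operator is real.

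Since $a$ does not depend on $\Lambda$, a large $\Lambda$ makes the dominant eigenvalue $\lambda$ of $DF(x_*)$ less than $-1$. ∎

### A.5 Lemma 5

Under any policies, $F$ satisfies $|e_{\rm out}|\le\gamma|e_{\rm in}|+C_F$ for a constant $C_F$. Put $B=H(C_F+2)$, so that $F$ maps the compact convex set $\mathcal K$ into itself.

Move the origin to $x_*$, and write $D=DF(x_*)$ and $\omega=|\lambda|$. In the equivalent norm $|y|=\sup_n\omega^{-n}\|D^ny\|$ we have $|D|\le\omega$. On $\mathcal K$,

$$|F(x)-F(x')-D(x-x')|\le C(|x|+|x'|)\,|x-x'|.$$

**A scalar nonlinearity.** We use Poincaré's classical parametrization of an unstable curve. For small $R$ and $j\le n$, induction shows that on $\mathcal K\cap\{|x|\le R\omega^{-n}\}$ the map $F^j$ has Lipschitz constant at most

$$\omega^j\prod_{i<j}(1+4CR\omega^{i-n})\le2\omega^j .$$

For arbitrary $R$, composing with a fixed power of $F$ gives the constant $C_R\omega^j$. Telescoping then gives, on the same set,

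$$|F^n(x)-D^nx|\le C\sum_{j<n}\omega^{n-1-j}|F^j(x)|^2\le C_R\,\omega^{2n}|x|^2.\tag{10}$$

Let $|y|\le R$ and $\lambda^{-n}y\in\mathcal K$. By (10) and Lemma 4,

$$F^{n-r}(\lambda^{-n}y)=\lambda^{-r}\big(\ell(y)y_*+O(\omega^{-r})+o(1)\big)\quad\text{as }n-r\to\infty .$$

Apply $F^r$ to two such points, and let first $n,n'$ and then $r$ tend to infinity. This gives

$$|F^n(\lambda^{-n}y)-F^{n'}(\lambda^{-n'}y')|\le C_R|\ell(y)-\ell(y')|+o(1),$$

uniformly in $y$ and $y'$. Multiples of $\mathbf e$ realize every value of $\ell$. So there is a continuous $\Psi:\mathbb R\to\mathcal K$ with $F^n(\lambda^{-n}y)-\Psi(\ell(y))\to0$, uniformly over such $y$. The function $\psi=\ell\circ\Psi$ is bounded and continuous, and (10) gives $\psi(s)=s+O(s^2)$.

**Universality.** Consider trees $T$ assembled from the two inputs, the constants $\theta\mathbf e$ with $|\theta|\le1$, chance nodes and copies of $F$. Let $\mathcal N$ consist of the continuous functions $h$ on $\ell(\mathcal K)^2$ with the following property. For every $\delta>0$, some $T$ and some scale $\sigma>0$ satisfy

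$$|\ell(T(x_1,x_2))/\sigma-h(\ell(x_1),\ell(x_2))|\le\delta\quad\text{on }\mathcal K^2 .$$

The class $\mathcal N$ is closed and contains the coordinates and the constants. Chance nodes make it a convex cone.

Given $T$ and $\sigma$, mix $T$ with the origin, giving $T$ the weight $\omega^{-n}/\sigma$, and apply $F^n$. Along even or odd $n$, the value of $\ell$ on the output tends uniformly to $\psi(\pm\ell(T)/\sigma)$. So $h\in\mathcal N$ implies $\psi(\pm h)\in\mathcal N$, with scale $1$.

In particular, $-h=\lim_{\epsilon\to0}\psi(-\epsilon h)/\epsilon$ lies in $\mathcal N$. Thus $\mathcal N$ is a closed vector space containing every function $\psi(w_1s_1+w_2s_2+b)$. For a bounded, continuous, nonconstant $\psi$, these functions span a dense subspace of the continuous functions on any compact set [8, Theorem 2]. Hence $\mathcal N$ contains every continuous function.

Choose $0<\sigma_0\le|\ell(\mathbf e)|$ such that $|\psi(\sigma_0s)/\sigma_0-s|<1/40$ on $[0,1]$, and let $\chi=\ell/\sigma_0$. Approximating $\psi(\sigma_0h(\cdot/\sigma_0))$ at scale $1$ gives (2). The resulting tree has a copy of $F$ at its root. By the choice of $B$, it satisfies (3) with $-2$ in place of $-1$, under any policies.

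**Realization.** The output of a tree is continuous in its laws, probabilities and bonuses, uniformly on $\mathcal K^2$. We may therefore perturb these data slightly and keep (2) and (3). Make all laws finitely supported, and make all atoms and probabilities rational. Then proceed as follows.

- Replace each leaf atom $(\delta_z,e)$ by a unit step paying $z/H$, followed by an absorbing one-action state with reward $z/H$ and bonus $e/(\gamma H)$.
- Split each step of length $n$ into $n$ unit steps. Its reward $R$ is drawn once, and each unit step pays $R/((1-\gamma^n)H)$.
- Insert a one-action decision with bonus $0$ between consecutive steps that have no decision between them.

The decisions are now the states of an MDP with bonuses. Perturb the bonuses so that each $\exp(b/\alpha)$ is rational, and let $N$ be a common denominator for the gates in use. Replace each action by $N\exp(b/\alpha)$ copies without bonus. This adds the same constant to the entropy value of every state, which affects no policy and which we subtract. The fixed points of $\mathcal T$ then correspond to the solutions of the network equations. ∎

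### A.6 Theorem 1

**Part (a).** By Lemma 3, $\Gamma_\alpha$ decays geometrically. Below, $\kappa<1$ may increase from line to line.

Fix an equilibrium. Unroll the MDP from any state into a tree with decisions at depths $0,\dots,k$, whose actions at depth $k$ are leaves holding $x^*$. The scores of this tree are $u^*$.

Suppose instead that the policy $\pi_j\propto\exp(u_j/\alpha)$ is used at depth $j$. Suppose also that $u_j$ exceeds the scores actually produced by these policies by $w_j$, where $\|w_j\|_\infty\le\delta_j$. We claim that

$$\|u_0-u^*\|_\infty\le C\sum_{j\le k}\kappa^j\delta_j.\tag{11}$$

Give each action $o$ at depth $j$ the bonus $b(o)=w_j(o)-\gamma\mathbb E_ow_{j+1}(o_{j+1})$, with $w_{k+1}=0$. Under the policies $\pi_j$ these bonuses telescope and raise each score by $w_j$. So the tree with bonuses $b$ has scores $u_j$.

Make the tree regular by diverting mass $\epsilon$ from each action to $\nu$, and move its bonuses linearly from $0$ to $b$. Along the way, the forcing at depth $j$ is at most $C\sum_{l\ge j}\gamma^{l-j}\delta_l$. By Lemma 2 and the decay of $\Gamma_\alpha$, the root scores move by at most the right side of (11). Letting $\epsilon\to0$ proves the claim.

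*Item 1.* Take $u_j=u_{\mathcal T^{k-j}x}$. These are the scores that the same policies produce when the leaves hold $x$. By (R1), we may take $\delta_j=\gamma^{k-j}(LH+\|e-e^*\|_\infty)$. Then (11) gives the stated bound, and hence uniqueness. For the laws $\eta^{(k)}$ of the iterates,

$$\max W_1(\eta^{(k+1)},\eta^*)\le\gamma\max W_1(\eta^{(k)},\eta^*)+O(\kappa^k).$$

So the laws converge geometrically, and so does $e=u-\rho(\eta)$.

*Item 2.* Take $u_j=u$ and $\delta_j=\|u-u^\pi\|_\infty+O(\gamma^{k-j})$, and let $k\to\infty$.

*Item 3.* Run the iteration from the zero critic. After each step, round the atoms down to multiples of $\delta$, and evaluate scores to accuracy $\delta$. Rounding changes returns by at most $H\delta$ along each path. By (P4), probabilities need only inverse-polynomial precision. Each $\delta_j$ in item 1 therefore grows by $O(\delta)$, and logarithmically many iterations give scores within $O(\delta)$ of $u^*$. By (P4) and (R1), an inverse-polynomial $\delta$ makes the resulting policy an $\varepsilon$-equilibrium within $\varepsilon$ of $\pi^*$.

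*Item 4.* Round rewards to multiples of $\delta$. Polynomially many samples estimate all the rounded transition laws to total variation $\delta$. Let $\pi$ be the equilibrium of the empirical MDP, and let $u$ be its score there. By (P4) and (R1), $\|u-u^\pi\|_\infty\le C\delta^\theta(1+\log\max_s|\mathcal A(s)|)$ for some $\theta>0$. Apply item 2.

**Part (b).** Here $\Gamma_\alpha$ is unbounded, so Lemma 5 applies. Let $r_{a,b}$ be the ramp that equals $0$ up to $a$, equals $1$ from $b$ onward, and is linear in between. We call $\chi(x)$ the *signal* of $x$. Only finitely many gates are used, so the number of actions per state is bounded.

*Item 1.* Feed the gate for $r_{0.1,0.9}$ back into itself. It preserves each of the nonempty compact convex sets $\mathcal K\cap\{\chi\le0.1\}$ and $\mathcal K\cap\{\chi\ge0.9\}$. Schauder's theorem gives two fixed points $x^0\ne x^1$ of $\mathcal T$. Their policies differ, because a policy determines its critic.

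Now add to the state a bit that flips at every step. The new MDP still has two equilibria. The critic equal to $x^0$ on one value of the bit and $x^1$ on the other has period two.

*Item 2.* We reduce from Pure-Circuit, which is PPAD-complete [6, Theorem 2.1]. Each node of an instance is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$, subject to two kinds of constraint.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Implement NOR by $h=1-r_{0.1,0.9}(\max(s_1,s_2))$. Implement the two outputs of PURIFY by $r_{0.1,0.5}$ and $r_{0.5,0.9}$. The gates are fixed finite objects, so the MDP can be built in polynomial time.

In any such MDP and under any policy, all values lie in one compact set that depends only on the gates. By uniform continuity, there is an $\varepsilon>0$, independent of the circuit, such that in an $\varepsilon$-equilibrium each gate equation holds up to $1/20$ in $\chi$ and up to $1/2$ in $e$. Applying (3) to the gate with the largest $|e|$ shows that all gate outputs lie in $\mathcal K$. By (2), each output signal is within $0.1$ of its target.

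Read a signal as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$, and as $\bot$ otherwise. This satisfies every constraint.

*Item 3.* Choose finitely supported constants $x^0,x^1\in\mathcal K$ with signals below $0.1$ and above $0.9$. Feed $(1-p)x^0+px^1$ into a chain of $n$ gates for the function $\min(r_{0.1,0.4},1-r_{0.6,0.9})$. The only cycles in this MDP are absorbing states with identical actions, so its equilibrium is unique.

Call an interval of $p$ a *crossing* for a signal if that signal is at most $0.1$ at one end and at least $0.9$ at the other. Within a crossing the signal takes the value $1/2$. By (2), the interval then splits into two crossings for the next gate. The last gate thus has $2^n$ crossings with disjoint interiors, and one of them has length at most $2^{-n}$.

Its endpoints give two MDPs whose transition laws are within $2^{-n}$ and whose output signals differ by at least $0.8$. By (P4), their equilibria are a constant distance apart for large $n$. Decrease $\varepsilon$ to less than half of that constant. A successful learner distinguishes the two MDPs with advantage $1/3$. Each sample adds at most $2^{-n}$ to the total variation between its two transcripts, which gives the bound. ∎

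### A.7 Theorem 2

**General bounds.** If $\alpha\ge4LH^2$, Lemma 2 gives $\|tM\|\le\gamma$, so $\Gamma_\alpha$ is bounded. The matrix $M$ is linear in $\rho$ and vanishes for the expectation. This proves part 2 and $\alpha_c(\mathbb E,\gamma)=0$.

Let $\rho\ne\mathbb E$, and use the notation of Step 2 in A.4. By (9), we can choose $\eta_2$ with

$$\Delta=c_1(m_1-m_2)-\big(\rho(\eta_1)-\rho(\eta_2)\big)\ne0 .$$

Chain together $k+1$ copies of stages 1–3 of that construction, with $i=1$. By (1) and (6), the entry of $M$ linking the first actions of consecutive decisions is $\frac14p\gamma^n(\Delta+o(1))$ as $\gamma^n\to0$. The rows of the second actions vanish. Fix $n$ so that all these entries have size at least $p\gamma^n|\Delta|/8$.

The term of (5) that passes through all $k-1$ intermediate decisions is an alternating sum of $2^{k-1}$ frozen matrices $G_{0,kn}$, by inclusion–exclusion. Hence

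$$\Gamma_\alpha(kn)\ge\big(tp\gamma^n|\Delta|/16\big)^k,\qquad\text{so}\qquad\alpha_c\ge p\gamma^n|\Delta|/16>0 .$$

To track $H$, choose the laws once on $[0,1]$ and dilate them by $H$. Then $\Delta$ is proportional to $H$, and the argument requires only $\gamma^n\le\epsilon_0(\rho)$. For $\gamma\ge1/2$ we can also arrange $\gamma^n\ge\epsilon_0/2$. This gives $\alpha_c=\Omega(H)$.

The lower bound for CVaR was proved in Section 4.1. The upper bounds need one auxiliary lemma.

**Lemma 6.** *Let $g$ satisfy (4). Take a filtration of finite length with $\mathcal F_0$ trivial, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. Let $p_n=\mathbb E_n\mathbf 1_A$ for an event $A$. Let $\xi_n$ be bounded martingale differences with $V_n:=\mathbb E_n\sum_{l>n}\xi_l^2\le1$. Put*

$$X_n=g'(p_n)\,\mathbb E_n\sum_{l>n}\xi_l\,\Delta p_l,\qquad Y_n=\mathbb E_n\sum_{l>n}\xi_l\,\Delta g(p_l),$$

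*where $\Delta$ denotes an increment and $X_n=0$ if $p_n\in\{0,1\}$. Then, with $C$ depending only on $g$,*

$$|X_0|+|Y_0|\le C\sqrt{V_0},\qquad\mathbb E\sum_n\big(\mathrm{Var}_{n-1}X_n+\mathrm{Var}_{n-1}Y_n\big)\le C\sqrt{V_0}.$$

*Proof.* Split $g'$ with a smooth cutoff, and pass to the complement of $A$ for the piece near $1$. We may then assume that $|g'(p)|+p|g''(p)|\le Cp^{(\theta-1)/2}$ on $(0,1]$ for some $\theta\in(0,1)$.

For a move from $p=p_{n-1}>0$ to $q=p_n$, let

$$D_n=\min\{1,\ p^\theta+\theta p^{\theta-1}(q-p)-q^\theta\},$$

and let $D_n=0$ if $p=0$. Telescoping gives $\mathbb E_n\sum_{l>n}D_l\le1$, and hence $\mathbb E(\sum_nD_n)^2\le3$.

Call the move *small* if $p/2\le q\le2p$, and *large* otherwise. By strict concavity and homogeneity,

$$D_n\ge c\,p^{\theta-2}(q-p)^2\ \text{ for small moves},\qquad D_n\ge c\max(p,q)^\theta\ \text{ for large moves}.$$

In both cases $(\Delta g(p_n))^2\le CD_n$. Cauchy–Schwarz gives $|Y_n|\le C\sqrt{V_n}\le C$. Since the last $Y_n$ is zero,

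$$\mathbb E\sum_n\mathrm{Var}_{n-1}Y_n\le\mathbb E\sum_n\big(Y_{n-1}^2-(\mathbb E_{n-1}Y_n)^2\big)\le C\,\mathbb E\sum_n|\xi_n\,\Delta g(p_n)|\le C\sqrt{V_0}.$$

For $X$, let $K_n=\mathbb E[\sum_{l>n}\xi_l\mid\mathcal F_n,A]$ where $p_n>0$, and let $k(p)=pg'(p)$. Then $X_n=k(p_n)K_n$ and $p_nK_n^2\le V_n$. So $X_n^2\le Cp_n^\theta V_n$.

Put $V^*=\max_nV_n$. A large move has $(\Delta X_n)^2\le CV^*D_n$. A small move has

$$(\Delta X_n)^2\le2k(p_n)^2(\Delta K_n)^2+2K_{n-1}^2(\Delta k(p_n))^2\le Cp_n(\Delta K_n)^2+CV^*D_n .$$

The process $K_n+\sum_{l\le n}\xi_l$ is a martingale conditionally on $A$. Therefore

$$\mathbb E\sum_np_n(\Delta K_n)^2=\mathbb E\Big[\mathbf 1_A\sum_n(\Delta K_n)^2\Big]\le4V_0 .$$

Finally, $V$ is a supermartingale with values in $[0,1]$. So $\Pr(V^*\ge x)\le V_0/x$, and $\mathbb E(V^*)^2\le2V_0$. Thus $\mathbb E[V^*\sum_nD_n]\le\sqrt{6V_0}$, which completes the proof. ∎

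**Upper bounds.** We use a seminorm of bounded mean oscillation type, as in the theory of quadratic backward equations [17]. With $\bar H$ as in Section 4.1, let

$$[v]^2=\sup_o\ \mathbb E_o\sum\xi_j^2 .$$

The supremum is over all nodes $o$. The sum is over the decisions at or below $o$ whose depth exceeds that of $o$ by less than $\bar H$. Note that $[v]\le\sqrt{\bar H}\,\|v\|_\infty$.

Fix a node $o$, measure depths and the return $Z$ from it, and let $\mathcal F_n$ reveal the first $n$ moves of the path. Index the $\xi$'s by moves, and define $X_n(z)$ and $Y_n(z)$ as in Lemma 6 for the event $A=\{Z\le z\}$. Suppose move $n$ arrives at an action $o'$ of depth $j$. Substituting $f_\eta'=g'(F_\eta)$ and $\rho=\int(1-g(F_\eta))$ into (1) gives

$$\gamma^j(Mv)(o')=\int_0^H\big(Y_n(z)-X_n(z)\big)\,dz.\tag{12}$$

Split the $\xi$'s into windows of depths $[b\bar H,(b+1)\bar H)$, for $b\ge0$. Let $R_b$ be the discounted reward collected when the path first reaches a depth of at least $b\bar H$. Let $E_{b,z}$ be the event that it reaches such a depth and that $R_b\le z\le R_b+\bar\gamma^bH$.

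Off $E_{b,z}$, the event $A$ is decided before window $b$ begins. So multiplying the $\xi$'s of that window by $\mathbf 1_{E_{b,z}}$ changes neither $X$ nor $Y$. After division by $[v]$, these increments satisfy the hypothesis of Lemma 6 with $V_0\le\Pr(E_{b,z})$. (If $[v]=0$, then $Mv=0$ and there is nothing to prove.) By Hölder's inequality,

$$\sum_b\int_0^H\Pr(E_{b,z})^{1/4}\,dz\le H\sum_b\bar\gamma^{b/4}\le CH .$$

Now apply Lemma 6 and Minkowski's inequality to (12), using $\gamma^j\ge1/16$ for $j<\bar H$. For a smooth distortion this gives

$$\|Mv\|_\infty\le CH\,[v],\qquad[Mv]\le CH\,[v].\tag{13}$$

Let $\alpha\ge2CH$, and let $d$ be supported at one depth with $\|d\|_\infty\le1$. Then $[d]\le1$. From $v=d+tMv$ and (13) we get $[v]\le2$, and then $\|v\|_\infty\le2$. So $\Gamma_\alpha\le2$, and $\alpha_c=O(H)$.

For CVaR, $g$ is Lipschitz and $\mathbb E\sum_n(\Delta p_n)^2\le1$. Cauchy–Schwarz therefore still gives $|X_0|+|Y_0|\le C\sqrt{V_0}$, so the first bound in (13) holds. Hence $\|Mv\|_\infty\le CH\sqrt{\bar H}\,\|v\|_\infty$, and $\alpha_c=O(H^{3/2})$. ∎
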